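# Clipped adaptive momentum reduces the cost of smoothing $L_1$ regularization to a logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing the $L_1$ penalty on an interval of radius $\gamma$ forces a constant learning rate to be $O(\gamma)$, so that gradient training needs on the order of $1/\gamma$ epochs. This paper asks whether adaptive momentum can remove that cost. For the rule used by Mohamed and Albadrani it cannot, whatever the momentum factor. Two changes reverse the answer: the coefficient is computed for each weight separately, and it is clipped at a level $B$ with $1<B<2$. With constant parameters, the resulting method reaches $\varepsilon$-stationarity, in the sense used for proximal methods, in $O(\varepsilon^{-2}\log(1/\gamma))$ epochs. The theorem is dimension-free and covers any smooth nonconvex error with a smooth separable convex penalty. The method sees only the total gradient, for which accelerated methods guarantee a factor $\gamma^{-1/2}$ in place of the logarithm. Both changes are necessary. Clipping below 1 or above 2 costs $\Omega(1/\gamma)$ epochs, and one coefficient per neuron costs $\Omega(\gamma^{-1/2})$. For feedforward networks, strong convergence and a local pruning time of $O(\log^2(1/\gamma))$ are also proved.

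## Keywords

Adaptive momentum, Smoothing $L_1$ regularization, Iteration complexity, Feedforward neural network, Pruning.

## 1. Introduction

Feedforward neural networks (FFNN) are often pruned by adding an $L_1$ penalty to the training error. The penalty has a corner at zero, across which gradient steps oscillate. A common remedy replaces $|x|$ by a smooth function $f$ that agrees with it for $|x|\ge\gamma$, which gives Equation 1:

$$E(W)=F(W)+\lambda\sum_{i=1}^d f(w_i).\tag{1}$$

Here $F$ is the training error and $\lambda>0$. Accurate pruning calls for a small $\gamma$. The penalty then has curvature of order $\lambda/\gamma$, so the weights that are about to be removed dictate a tiny learning rate for all the others.

Mohamed and Albadrani [1] add an adaptive momentum term to accelerate this training. They study weak and strong convergence, but not its speed. Their construction leads to the following question: *can adaptive momentum pay for the smoothing, so that the number of epochs hardly depends on $\gamma$?*

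It can, if each weight has its own coefficient and that coefficient is allowed to exceed 1 but kept away from 2. Table 1 summarizes the answer. The rule of [1] belongs to the bottom left entry.

**Table 1** Worst-case number of epochs for a fixed accuracy, with the best parameters that avoid permanent oscillation

| Clipping level | One coefficient per neuron | One coefficient per weight |
|---|---|---|
| $0\le B<1$ | $\Omega(1/\gamma)$ | $\Omega(1/\gamma)$ |
| $B=1$ | $\Omega(\gamma^{-1/2})$ | $\Omega(\gamma^{-1/2})$ |
| $1<B<2$ | $\Omega(\gamma^{-1/2})$ | $\Theta(\log(1/\gamma))$ |
| $2<B\le\infty$ | $\Omega(1/\gamma)$ | $\Omega(1/\gamma)$ |

Earlier work is reviewed in section 2. Section 3 defines the method and states the theorems. Section 4 solves two test problems exactly and derives the lower bounds. Sections 5 and 6 contain the discussion and conclusion, and the convergence proofs are in *Appendix II*.

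## 2. Literature review

Shao and Zheng [2] set the momentum coefficient from the inner product of the gradient and the previous increment. Fan et al. [3] combined this rule with a smoothed regularizer. Mohamed [4] studied the smoothing $L_1$ penalty used here, and [1] joined it with adaptive momentum. The arguments in these papers rest on a decrease of the error at every step, and they do not establish acceleration.

General acceleration theory gives a square-root saving, as in Nesterov's smoothing method [5]. Suppose that $\nabla F$ is $L$-Lipschitz and that the penalty is convex with curvature at most $\Lambda\ge L$. Carmon et al. [6] and Kong et al. [7] reach an $\varepsilon$-stationary point with $O(\sqrt{L\Lambda}\,\varepsilon^{-2})$ gradients per unit of initial error, up to logarithms. Zhou and Gu [8] give a matching lower bound for linear-span methods under such curvature bounds. For Equation 1 this is a factor $\gamma^{-1/2}$, which appears to be the best earlier dimension-free guarantee for methods that see only $\nabla E$. The proximal gradient method has no such factor [9], but it needs the splitting of $E$ and the proximal map of the penalty. Kelner et al. [10] obtained a logarithmic dependence on widely separated curvatures, for sums of non-interacting, well-conditioned, strongly convex functions. Constant momentum does not accelerate on general smooth strongly convex functions [11].

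The ingredients of the present method have precedents. Dropping momentum when it points uphill is the gradient restart of O'Donoghue and Candès [12]. Geometric growth of individual steps while the gradient keeps its sign is the idea of Rprop [13]. Fahlman's Quickprop [14] limits such growth by a factor for which 1.75 was recommended empirically. A recent tensor-wise gating rule, which only attenuates the momentum, is given in [15].

The proof adapts the Moreau envelope technique of Davis and Drusvyatskiy [16]. Its new elements are an envelope built from a joint norm of weight and increment, and an estimate that turns small increments over logarithmically many epochs into approximate stationarity.

## 3. Methodology

### 3.1 Neural network structure

The network has $M$ inputs, $N$ hidden units and one output. Its transfer function $h$ is real analytic, for example the logistic function. For samples $\{\xi^j,O^j\}_{j=1}^J$, the training error is

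$$F(W)=\frac12\sum_{j=1}^J\Big[O^j-h\Big(\sum_{n=1}^N w_{0n}\,h(\mathbf w_n\cdot\xi^j)\Big)\Big]^2.\tag{2}$$

All $d=N(M+1)$ weights are listed as $W=(w_1,\dots,w_d)$, and all are penalized. The smoothing function of [1, 4] is

$$f(x)=\begin{cases}|x|,&|x|\ge\gamma,\\[2pt]-\dfrac{x^4}{8\gamma^3}+\dfrac{3x^2}{4\gamma}+\dfrac{3\gamma}{8},&|x|<\gamma.\end{cases}\tag{3}$$

It satisfies $|x|\le f(x)\le|x|+\gamma$, $|f'|\le1$ and $0\le f''\le 3/(2\gamma)$.

### 3.2 Batch gradient training with clipped adaptive momentum (CAM)

Partition the weights into blocks, indexed by $n$. Fix a learning rate $\eta>0$, a momentum factor $r\ge0$ and a clipping level $B\in[0,\infty]$. Given $W^0$ and $\Delta^{-1}$, put $g^k=\nabla E(W^k)$ and

$$W^{k+1}=W^k+\Delta^k,\qquad \Delta_n^k=-\eta g_n^k+\beta_n^k\Delta_n^{k-1},\tag{4}$$

$$\beta_n^k=\begin{cases}\min\Big\{B,\ \dfrac{-r\eta\,g_n^k\cdot\Delta_n^{k-1}}{\|\Delta_n^{k-1}\|^2}\Big\},&g_n^k\cdot\Delta_n^{k-1}<0,\\[6pt]0,&\text{otherwise.}\end{cases}\tag{5}$$

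A start with $\Delta^{-1}=0$ is said to be *at rest*. The largest effective learning rate is denoted by

$$\tau=(1+r)\eta .$$

The method of [1] has one block per neuron, $B=\infty$ and $r<1$. The increment in the inner product of its Equation 22 is read as the previous one, in agreement with the verbal description in [1] and with [2, 3]. **CAM** denotes Equations 4 and 5 with one block per weight.

### 3.3 Conditions and theorems

The first theorem concerns the more general objective $E(W)=F(W)+\sum_i\psi_i(w_i)$.

**Condition 1** $\nabla F$ is $L$-Lipschitz with $L>0$, and $E$ has a finite lower bound $E_*$.

**Condition 2** Each $\psi_i$ is convex, and $\psi_i'$ is $\Lambda$-Lipschitz with $\Lambda>0$.

**Condition 3** $1<B<2$. With $\nu=(2-B)/4$ and $c_B=\nu^5/12^4$, there is an even integer $T\ge4$ such that

$$\eta\Lambda\le\nu^2/4,\qquad B^{T/2}\ge1+r,\qquad \tau LT\le c_B .$$

To meet Condition 3, let $T$ be the least even integer $\ge4$ with $B^{T/2}\ge\Lambda/L$, and set

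$$\tau=\frac{c_B}{LT},\qquad \eta=\min\Big\{\tau,\frac{\nu^2}{4\Lambda}\Big\},\qquad r=\frac\tau\eta-1.\tag{6}$$

Stationarity and the initial error are measured by

$$S(W)=\min_Z\big\{\|\nabla E(Z)\|+L\|Z-W\|\big\},\qquad D=E(W^0)-E_*+\frac{\|\Delta^0\|^2}{\tau}.\tag{7}$$

Thus $S(W)\le\varepsilon$ places $W$ within $\varepsilon/L$ of a point whose gradient has norm at most $\varepsilon$. Up to a factor 3, $S$ is the norm of the proximal gradient mapping with step $1/L$, which is the usual criterion for composite problems. The last term of $D$ is at most $\tau\|g^0\|^2$. For a start at rest, Conditions 1–3 give $D\le2(E(W^0)-E_*)$, since $\|g^0\|^2\le2(L+\Lambda)(E(W^0)-E_*)$.

**Theorem 1** *Under Conditions 1–3, CAM has the following properties from every start, with a constant $C$ that depends only on $B$.*

*(a) $\sum_{k\ge T}S(W^k)^2\le CD/\tau$, and $\nabla E(W^k)\to0$. With Equation 6, the number of epochs at which $S(W^k)>\varepsilon$ is at most*

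$$C\Big(1+\frac{LD}{\varepsilon^2}\Big)\log\Big(2+\frac\Lambda L\Big).$$

*(b) If also $\|\nabla E\|^2\ge2\sigma(E-E_*)$ for some $0<\sigma\le L$, then*

$$S(W^k)^2\le \frac{CD}{\tau}\,e^{-\sigma\tau(k-T)/C},\qquad k\ge T.$$

The next two theorems concern the network of Equations 1–3. The data, $\lambda$ and $B\in(1,2)$ are fixed, and CAM is tuned by Equation 6 with $\Lambda=3\lambda/(2\gamma)$. Neither bounded weights nor a finite stationary set is assumed.

**Theorem 2** *For every $\rho>0$ there are $L$ and $C$, independent of $\gamma\in(0,1]$, such that every run with $\|W^0\|\le\rho$ converges to a stationary point of $E$. For $0<\varepsilon\le1$, at most $C\varepsilon^{-2}\log(2/\gamma)$ of its iterates have $S(W^k)>\varepsilon$.*

Let $W^*$ be a local minimizer of $E_0=F+\lambda\|\cdot\|_1$, with zero set $I=\{i:w_i^*=0\}$. It is called *nondegenerate* if $|\partial_iF(W^*)|<\lambda$ for $i\in I$ and $\nabla^2F(W^*)$ is positive definite on the remaining coordinates.

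**Theorem 3** *Let $W^*$ be nondegenerate. There are $L$, $C$ and a neighbourhood of $W^*$, all independent of $\gamma$, with the following property. For all sufficiently small $\gamma$, every start in the neighbourhood and every $0<\varepsilon\le1$,*

$$\|\nabla E(W^k)\|\le\varepsilon\quad\text{and}\quad\{i:|w_i^k|<\gamma\}=I\qquad\text{whenever}\quad k\ge C\log\frac1\gamma\,\log\frac1{\gamma\varepsilon}.$$

For the lower bounds, call $(\eta,r,B)$ *admissible* if Equations 4 and 5 converge on the one-weight objective $\lambda f(w)$ from every start at rest. This is a minimal demand. If one input vanishes on all samples, a weight attached to it follows exactly this iteration when the other weights start at rest at a minimizer of $E$. The parameters of Equation 6 are admissible, by Theorem 1 with $F=0$.

**Theorem 4** *Fix $\lambda,L>0$ and $B\in[0,\infty]$. There are a quadratic $F$ of two weights, with $L$-Lipschitz gradient, and a constant $c>0$ with the following property. For all sufficiently small $\gamma$ and all admissible parameters, some start with $D\le 3L/2$ needs at least the following number of epochs to reach $S(W^k)\le L/2$ for Equation 1:*

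*(a) $c/\gamma$, if $B<1$ or $B>2$;*

*(b) $c/\sqrt\gamma$, if $B=1$ or if the two weights form one block;*

*(c) $c\log(1/\gamma)$, in every case.*

### 3.4 How does the clipped momentum work?

While a partial derivative keeps its sign, the increment of that weight grows by a factor of about $B$ per epoch. If $B>1$, the effective learning rate climbs from $\eta$ to $\tau$ in logarithmically many epochs. When the weight crosses a corner at which it should stop, it overshoots by at most about $B-1$ times the distance travelled, and its momentum is dropped. If $B<2$, successive overshoots shrink geometrically. Each weight therefore carries out its own bracketing search. The work in the proof is to show that these searches, which are coupled through $F$ and may increase $E$, do not spoil one another.

### 3.5 Algorithm description

**Algorithm 1** CAM

| Stage | Operation |
|---|---|
| Input | $B\in(1,2)$, and $\eta$, $\tau$ from Equation 6 |
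| Initialization | Choose $W^0$ and $\Delta^{-1}$, for example $\Delta^{-1}=0$ |
| Training step | Compute $g^k=\nabla E(W^k)$. For each $i$, move $w_i$ against $g_i^k$ by the amount in Equation 8 |

$$|\Delta_i^k|=\begin{cases}\min\{\eta|g_i^k|+B|\Delta_i^{k-1}|,\ \tau|g_i^k|\},&g_i^k\Delta_i^{k-1}<0,\\ \eta|g_i^k|,&\text{otherwise.}\end{cases}\tag{8}$$

## 4. Results

The two test problems below are solved exactly, and together they prove Theorem 4. For finite $B$, write $u_j=1+B+\dots+B^j$.

### 4.1 The redundant weight problem

Let $E(w)=\lambda f(w)$. If $\eta\lambda\ge2\gamma$, the start at rest at $w^0=\eta\lambda/2$ alternates between $\pm w^0$. Admissibility therefore implies

$$\eta\lambda<2\gamma.\tag{9}$$

Suppose that $2<B<\infty$. Let $n$ be the largest index with $u_n\le1+r$, and put $\Sigma=\sum_{j<n}u_j$. Then $u_n>(1+r)/(B+1)$ and $\Sigma\le u_n/(B-1)$. Start at rest at $w^0=\eta\lambda(u_n+\Sigma)/2$. As long as the weight is at least $\gamma$, Equation 8 gives $\Delta^j=-\eta\lambda u_j$ for $j\le n$. These increments lead to

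$$w^n=\frac{\eta\lambda(u_n-\Sigma)}2\ge\frac{\tau\lambda(B-2)}{2(B^2-1)},\qquad w^{n+1}=-w^0 .$$

If this lower bound for $w^n$ is at least $\gamma$, the computation is valid. The momentum is then dropped at $w^{n+1}$, and by symmetry the orbit is periodic.

If $B=\infty$ and $r\eta\lambda\ge2\gamma$, there is likewise the four-cycle $\frac{\eta\lambda}2(r+2,\ r,\ -r-2,\ -r)$. Together with Equation 9, this shows that admissibility implies

$$\tau\lambda<\frac{2(B^2-1)}{B-2}\,\gamma\quad(2<B<\infty),\qquad\tau\lambda<4\gamma\quad(B=\infty).\tag{10}$$

### 4.2 The problem of two surviving weights

Let $W^*=(3,3)$, $\gamma\le1$ and

$$F(W)=\tfrac L2\|W-W^*\|^2-\lambda(w_1+w_2).$$

On the disc of radius 2 about $W^*$, Equation 1 reduces to $E=\frac L2\|W-W^*\|^2$. Take $E_*=0$. Since $E$ is $L$-strongly convex, $S(W)\ge L\|W-W^*\|$.

Start at rest at distance 1 from $W^*$. To reach $S\le L/2$, the orbit must move a distance $1/2$ from $W^0$, and until it does so $\|g^j\|\le2L$. For either partition, Equations 4 and 5 give

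$$\|\Delta^j\|\le\tau\|g^j\|,\qquad \|\Delta^j\|\le\eta\|g^j\|+B\|\Delta^{j-1}\|.$$

The first epoch $k$ at which it has moved that far therefore satisfies $2Lk\tau\ge1/2$. For finite $B$ it also satisfies $2L\eta\sum_{j<k}u_j\ge1/2$. This sum is at most $k/(1-B)$ for $B<1$, at most $k^2$ for $B=1$, and at most $B^{k+1}/(B-1)^2$ for $B>1$. Equations 9 and 10 now give (a), (c) and the case $B=1$ of (b).

It remains to treat a single block with $B\ge1$. Identify $W-W^*$ with a complex number, and put $z=\eta L$ and $R=1+r$. By Equation 9, $z<2L\gamma/\lambda<1$ for small $\gamma$. In each of the following cases there is an exact orbit

$$W^k-W^*=\omega^k\quad(k\ge-1),\qquad 1-\sqrt z\le|\omega|<1.\tag{11}$$

*Case $zR^2\le1$.* Take $\omega=1-Rz$. Equation 5 returns the coefficient $r\omega/R<1$, so that $\Delta^k=-Rz\omega^k$, as required.

*Case $zR^2>1$.* Put $\beta=(1-z)(R-1)/(R+1)$, and let $\omega$ solve

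$$\omega^2-(1+\beta-z)\omega+\beta=0.$$

The discriminant is $4(1-z)(1-zR^2)/(R+1)^2<0$. Hence

$$\operatorname{Re}\omega=\frac{(1-z)R}{R+1},\qquad|\omega|^2=\beta>(1-z)\frac{1-\sqrt z}{1+\sqrt z}=(1-\sqrt z)^2 .$$

The spiral $\omega^k$ satisfies Equation 4 with coefficient $\beta$, so $-\eta g^k=(\omega-\beta)\Delta^{k-1}$. Equation 5 returns $r(\operatorname{Re}\omega-\beta)=\beta<1$, so the spiral is an orbit.

In both cases $\|\Delta^0\|^2=|1-\omega|^2\le z$, which gives $D\le3L/2$. By Equation 11, halving the distance to $W^*$ takes at least $1/(2\sqrt z)$ epochs. This completes the proof of Theorem 4. ∎

## 5. Discussion

Theorem 1 matches the proximal gradient bound up to one logarithm, although the update is never told which part of the gradient comes from the penalty. It replaces the factor $\sqrt{\Lambda/L}$ of [6, 7] by $\log(\Lambda/L)$ whenever the large curvature is separable. There is no conflict with [8], because coefficients that differ between weights take the iterates out of the span of the gradients.

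The smoothing radius can now be made very small at little cost. Under Condition 1, take $\gamma=\varepsilon/(L\sqrt d)$ and suppose that $S(W)\le\varepsilon$. Set to zero the entries of the minimizing $Z$ in Equation 7 that lie in $(-\gamma,\gamma)$. The resulting point is within $2\varepsilon/L$ of $W$, and the unsmoothed objective $E_0$ has a subgradient of norm at most $2\varepsilon$ there. The number of epochs needed is $O\big((1+LD/\varepsilon^2)\log(2+\lambda\sqrt d/\varepsilon)\big)$.

The results have several limits. The constant $c_B$ is very small and has not been optimized, so the theorems describe orders of growth and do not supply a practical tuning. No simulations were run. Upper bounds on $L$ and $\Lambda$ are needed, and for a network the constants depend on its size and data. The global rate concerns $S$, while a polylogarithmic bound for the gradient at the iterate itself is obtained only under Theorem 1(b) or Theorem 3. Finally, Theorem 4 shows that the logarithm is necessary within Equations 4 and 5 at fixed accuracy, and makes no claim about other algorithms.

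## 6. Conclusion and future work

The adaptive momentum of [1] cannot improve the order $1/\gamma$ of the training time without allowing permanent oscillation. Computed per weight and clipped between 1 and 2, the same formula achieves the order $\log(1/\gamma)$, which is optimal in this family. The boundary case $B=2$, realistic constants and mini-batch gradients remain to be studied.

## Appendix I

| S.No. | Abbreviation | Description |
|---|---|---|
| 1 | CAM | Clipped adaptive momentum, with one coefficient per weight |
| 2 | FFNN | Feedforward neural network |

## Appendix II

Conditions 1–3 are assumed in the three lemmas. Put

$$\mu=1+2\nu,\qquad\alpha=\frac{\nu^2}{\mu^2},\qquad\kappa=\frac{36}{\nu^2},\qquad s=\kappa\tau,\qquad a=\frac{\nu^2}{8s}=\frac{\nu^4}{288\,\tau}.$$

Then $\nu<1/4$, $\mu<3/2$, $\alpha>4\nu^2/9$ and $sLT\le\nu/(16\kappa)$. Define a norm on $\mathbb R^2$ and an envelope of $E$ by

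$$\Phi(x,v)=|x|+\max\{\nu|x|,\mu|v|\},\qquad V_k=\min_Y\Big\{E(Y)+\frac1{2s}\sum_i\Phi(w_i^k-y_i,\Delta_i^k)^2\Big\}.\tag{12}$$

A minimizer $Y^k$ exists because $E$ is continuous and bounded below. Define $\phi_k\ge0$ by $V_k=E(Y^k)+\phi_k^2/(2s)$. Since $\Phi(x,v)\ge|x|+|v|$, both $W^k$ and $W^{k+1}$ lie within $\phi_k$ of $Y^k$.

The first lemma concerns one weight and one step.

**Lemma I.** *Fix $i$ and $k$, and write $g,g',v,v'$ for $g_i^k,g_i^{k+1},\Delta_i^k,\Delta_i^{k+1}$. Let $x\in\mathbb R$ and $x'=x+v$. Suppose that*

$$g=cx+e,\qquad g'=c'x'+e',\qquad c\ge0,\qquad0\le\eta c'\le\alpha,\qquad|e|,|e'|\le\delta .$$

*Then $\Phi(x',v')\le\Phi(x,v)-\nu|v|+4\tau\delta$.*

**Proof.** By Equation 8, $v=-\theta g$ for some $\theta\in[\eta,\tau]$. If $xv\ge0$, then $v^2=-\theta(cxv+ev)\le\tau\delta|v|$. The same argument applies at the next step, so

$$xv\ge0\ \Rightarrow\ |v|\le\tau\delta,\qquad x'v'\ge0\ \Rightarrow\ |v'|\le\tau\delta.\tag{13}$$

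Equation 8 also gives

$$|v'|\le\alpha|x'|+B|v|+\tau\delta,\tag{14}$$

and the term $B|v|$ may be omitted when $vv'\le0$.

Let $P=\max\{\nu|x|,\mu|v|\}$, and define $P'$ likewise. Averaging the two entries of $P$ with weights $\nu/\mu$ and $1-\nu/\mu$ gives $P\ge\mu\alpha|x|+(\mu-\nu)|v|$. Also $\mu B=\mu+\mu(1-4\nu)\le\mu+1-2\nu$. Hence

$$\mu\alpha|x|+\mu B|v|\le P+(1-\nu)|v|.\tag{15}$$

*Case 1: $xv<0$ and $|v|\le|x|$.* Here $|x'|=|x|-|v|$. Equations 14 and 15 give $P'\le P+(1-\nu)|v|+\mu\tau\delta$. Adding these two relations proves the claim.

*Case 2: $xv<0$ and $|v|>|x|$.* Here $x'v>0$ and $|x'|\le|v|$. If $vv'>0$, Equation 13 applies to $v'$. Otherwise Equation 14 holds without $B|v|$. In either event $|v'|\le\alpha|x'|+\tau\delta$. Since $\mu\alpha\le\nu$,

$$\Phi(x',v')\le(1+\nu)|v|+\mu\tau\delta=\mu|v|-\nu|v|+\mu\tau\delta .$$

The claim follows from $\mu|v|\le\Phi(x,v)$.

*Case 3: $xv\ge0$.* Here $|x'|=|x|+|v|$ and $|v|\le\tau\delta$. Equations 14 and 15, with $\mu\alpha\le\nu$, give $P'\le P+|v|+\mu\tau\delta$. Therefore

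$$\Phi(x',v')\le\Phi(x,v)+2|v|+\mu\tau\delta\le\Phi(x,v)-\nu|v|+(2+\nu+\mu)\tau\delta,$$

and $2+\nu+\mu<4$. ∎

The next lemma shows that the envelope decreases up to an error that does not involve $\Lambda$.

**Lemma II.** *For every $k\ge0$,*

$$V_{k+1}\le V_k-a\|\Delta^k\|^2+4sL^2\phi_k^2 .\tag{16}$$

**Proof.** Fix $i$, and use the notation of Lemma I with $x=w_i^k-y_i^k$. Abbreviate $\Phi=\Phi(x,v)$, $\Phi'=\Phi(x',v')$ and $p=\partial_iE(Y^k)$. By optimality of $Y^k$, the number $sp$ equals $\Phi$ times a subgradient of $\Phi(\cdot,v)$ at $x$. Thus

$$|p|\le\frac{5\Phi}{4s},\qquad p\operatorname{sgn}x\ge\frac\Phi s\quad\text{if }x\ne0.\tag{17}$$

Put

$$b=\partial_iF(W^k)-\partial_iF(Y^k),\qquad b'=\partial_iF(W^{k+1})-\partial_iF(Y^k),\qquad m=\max\{|b|,|b'|\}.$$

By Condition 2,

$$g=cx+p+b,\qquad g'=c'x'+p+b'\qquad\text{for some }c,c'\in[0,\Lambda].$$

It is claimed that

$$\Phi'+\tfrac\nu2|v|\le\max\{\Phi,2sm\}.\tag{18}$$

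Lemma I applies with $\delta=\frac9{4s}\max\{\Phi,sm\}$. Since $9\tau/s=\nu^2/4\le\nu/16$, it gives

$$\Phi'+\nu|v|\le\Phi+\tfrac\nu{16}\max\{\Phi,sm\}.$$

This proves Equation 18 when $sm>\Phi$, and also when $sm\le\Phi\le4|v|$.

There remains the case $sm\le\Phi$ and $4|v|<\Phi$. The definition of $\Phi$ then gives $|x|\ge5\Phi/8>0$. Hence $x'$ has the sign of $x$, and $|x'|\ge3\Phi/8$. By Equation 17, each of $p+b$ and $p+b'$ has the sign of $x$ or vanishes, and

$$|p+b'|\le\frac{9\Phi}{4s}\le\frac{6|x'|}s .$$

Consequently $g=\tilde cx$ and $g'=\tilde c'x'$, where $\tilde c\ge0$ and $0\le\eta\tilde c'\le\nu^2/4+\nu^2/6\le\alpha$. Lemma I with $\delta=0$ proves Equation 18 in this case too.

Squaring Equation 18 gives $\Phi'^2+\nu^2v^2/4\le\Phi^2+4s^2m^2$. By Condition 1, the sum of $m^2$ over all coordinates is at most $2L^2\phi_k^2$. Summing, and using $Y^k$ as a competitor in the definition of $V_{k+1}$, proves Equation 16. ∎

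The last lemma converts small increments into stationarity. It is here that $B>1$ produces the acceleration. For $k\ge T$, put

$$Q_k=\sum_{j=k-T+1}^k\|\Delta^j\|^2 .$$

**Lemma III.** *For every $k\ge T$ there is a point $Z^k$ such that*

$$\|Z^k-W^k\|\le\sqrt{Q_k},\qquad\|\nabla E(Z^k)\|\le\frac3\tau\sqrt{\frac{Q_k}T},\tag{19}$$

$$V_k\le E(Z^k)+\frac{9Q_k}{2s},\qquad\phi_k\le4\kappa\sqrt{Q_k}.\tag{20}$$

**Proof.** Let $j$ range over the window $j_0=k-T+1,\dots,k$. For each $i$ put

$$A_i=\Big(\sum_j(\Delta_i^j)^2\Big)^{1/2},\qquad G_i=\frac{A_i}\tau\sqrt{\frac2T},\qquad m_i=\max_j|\partial_iF(W^j)-\partial_iF(W^k)|.$$

The function $\chi_i(t)=\psi_i'(t)+\partial_iF(W^k)$ is continuous and nondecreasing. It is claimed that some $z_i$ with $|z_i-w_i^k|\le A_i$ satisfies $|\chi_i(z_i)|\le m_i+G_i$.

Suppose not. By continuity and symmetry, it may be assumed that $\chi_i>m_i+G_i$ on this interval, and hence on $[w_i^k-A_i,\infty)$. In particular $g_i^k>G_i$. If $j<k$ and $w_i^{j+1}\ge w_i^k$, then $w_i^j\ge w_i^k-A_i$. It follows that $g_i^j>G_i\ge0$, and so $w_i^j>w_i^{j+1}\ge w_i^k$. Backward induction gives $g_i^j>G_i$ throughout the window.

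All increments of this weight in the window are therefore negative. Forward induction in Equation 8 gives

$$|\Delta_i^{j_0+t}|>\min\{B^t\eta,\tau\}\,G_i,\qquad0\le t<T.$$

Since $B^{T/2}\eta\ge\tau$, the last $T/2$ increments yield $A_i^2>(T/2)\tau^2G_i^2=A_i^2$. This contradiction proves the claim.

Set $Z^k=(z_i)$, so that $\|Z^k-W^k\|^2\le\sum_iA_i^2=Q_k$. By the Cauchy–Schwarz inequality,

$$\sum_im_i^2\le T\sum_{j=j_0}^{k-1}\|\nabla F(W^{j+1})-\nabla F(W^j)\|^2\le TL^2Q_k .$$

Because $\partial_iE(Z^k)=\chi_i(z_i)+\partial_iF(Z^k)-\partial_iF(W^k)$,

$$\|\nabla E(Z^k)\|\le L\sqrt{TQ_k}+\frac1\tau\sqrt{\frac{2Q_k}T}+L\sqrt{Q_k}.$$

Equation 19 follows from $\tau LT\le1/2$.

Next let $\zeta=\big(\sum_i\Phi(w_i^k-z_i,\Delta_i^k)^2\big)^{1/2}$. Each term of the sum is at most $9A_i^2$, so $\zeta\le3\sqrt{Q_k}$. The definition of $V_k$ gives

$$E(Y^k)+\frac{\phi_k^2}{2s}=V_k\le E(Z^k)+\frac{\zeta^2}{2s},$$

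which proves the first part of Equation 20. Conditions 1 and 2, together with $\|Y^k-Z^k\|\le\phi_k+\zeta$, give

$$E(Z^k)-E(Y^k)\le\|\nabla E(Z^k)\|(\phi_k+\zeta)+\tfrac L2(\phi_k+\zeta)^2 .$$

Combining the last two inequalities, and using $T\ge4$ and $sL\le1/8$, yields

$$\phi_k-\zeta\le2s\|\nabla E(Z^k)\|+sL(\phi_k+\zeta)\le3\kappa\sqrt{Q_k}+\tfrac18(\phi_k+\zeta).$$

Since $\kappa>576$, this implies $\phi_k\le4\kappa\sqrt{Q_k}$. ∎

**Proof of Theorem 1.** For $k\ge T$, Equation 20 and $sLT\le\nu/(16\kappa)$ give

$$4sL^2\phi_k^2\le\frac{2aQ_k}{T^2}\le\frac{aQ_k}{2T}.$$

Define

$$U_k=V_k+a\sum_{j=1}^{T-1}\Big(1-\frac jT\Big)\|\Delta^{k-j}\|^2 .$$

Then $U_{k+1}-U_k=V_{k+1}-V_k+a\|\Delta^k\|^2-aQ_k/T$. Lemmas II and III, with $9/(2s)+a\le1/\tau$, give

$$U_{k+1}\le U_k-\frac a{2T}Q_k,\qquad E_*\le U_k\le E(Z^k)+\frac{Q_k}\tau\qquad(k\ge T).\tag{21}$$

For the first $T$ steps, use $\phi_k^2\le2s(V_k-E_*)$ in Lemma II. It shows that $V_k-E_*+a\sum_{0\le j<k}\|\Delta^j\|^2$ grows by a factor of at most $1+8s^2L^2$ per step, and $(1+8s^2L^2)^T\le2$. Taking $Y=W^0$ in Equation 12 gives $V_0-E_*\le D$. Consequently

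$$U_T-E_*\le2D,\qquad V_k-E_*\le2D\quad(k\ge0),\qquad\sum_{k\ge T}Q_k\le\frac{4TD}a.\tag{22}$$

Equation 19 gives $S(W^k)^2\le16Q_k/(\tau^2T)$. Hence

$$\sum_{k\ge T}S(W^k)^2\le\frac{64D}{a\tau^2}=\frac{64\cdot288}{\nu^4}\cdot\frac D\tau .$$

Since $\nabla E$ is $(L+\Lambda)$-Lipschitz,

$$\|\nabla E(W)\|\le(1+\Lambda/L)\,S(W),\tag{23}$$

so $\nabla E(W^k)\to0$. At most $T+CD/(\tau\varepsilon^2)$ iterates have $S>\varepsilon$, and substituting Equation 6 completes (a).

For (b), Equations 19 and 21 and $\sigma\tau T\le1$ give

$$U_k-E_*\le\frac{9Q_k}{2\sigma\tau^2T}+\frac{Q_k}\tau\le\frac{6Q_k}{\sigma\tau^2T}.$$

Therefore $U_{k+1}-E_*\le(1-a\sigma\tau^2/12)(U_k-E_*)$. Equation 21 also gives $Q_k\le2T(U_k-E_*)/a$, so $S(W^k)^2\le32(U_k-E_*)/(a\tau^2)$. As $a\tau$ depends only on $B$, this proves (b). ∎

The hypothesis of (b) was used only at the points $Z^k$. Equations 19 and 22 and Condition 3 also give the following bounds, the last one for $k\ge T$:

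$$E(Y^k)\le E_*+2D,\qquad\|W^k-Y^k\|^2\le D/L,\qquad\|W^k-Z^k\|^2\le D/L.\tag{24}$$

**Proof of Theorem 2.** Let $D_0$ be the supremum of $E(W)+\|\nabla E(W)\|^2$ over $\|W\|\le\rho$ and $0<\gamma\le1$. It is finite by the bounds on $f$ and $f'$. Multiply $F$ by a smooth, nonnegative, compactly supported function that equals 1 on the ball of radius $\rho+2D_0/\lambda+3$ about the origin. Call the product $\tilde F$, and let $L\ge\max\{1,D_0\}$ be a Lipschitz constant of $\nabla\tilde F$. None of these choices depends on $\gamma$.

Run CAM with $\tilde F$ in place of $F$, and take $E_*=0$. Since $\tau\le1$, it follows that $D\le D_0$. Equation 24 and $f(x)\ge|x|$ give $\|Y^k\|\le2D_0/\lambda$ and $\|W^k\|\le2D_0/\lambda+1$. The run thus stays where $\tilde F=F$, and so it is the run for the original network. When $S(W^k)\le\varepsilon\le1$ for the modified objective, the minimizing point in Equation 7 lies in that region too. Theorem 1(a) now gives the bound on the number of epochs and shows that $\nabla E(W^k)\to0$.

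Strong convergence follows by the Łojasiewicz argument of [17], applied to $U_k$. The inequality needed is the following [18]. If $E$ is subanalytic and $C^1$, then near each stationary point $\bar W$ there are $\theta\in[1/2,1)$ and $C'$ with

$$|E-E(\bar W)|^\theta\le C'\|\nabla E\|.$$

It applies because $F$ is analytic and $f$ is piecewise polynomial.

By Equation 21, $U_k$ decreases to a limit $U_\infty$, and $Q_k\to0$. Hence $\phi_k\to0$. The bounded sequences $W^k$, $Y^k$ and $Z^k$ therefore have the same compact set of cluster points, on which $\nabla E=0$ and $E=U_\infty$. By compactness, one pair $(\theta,C')$ serves at $Z^k$ for all large $k$.

Put $e_k=U_k-U_\infty$. Equations 19 and 21 give $e_k^\theta\le C''\sqrt{Q_k}$ for large $k$. If some $e_k$ vanishes, the iteration has stopped. Otherwise, concavity gives

$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)e_k^{-\theta}\frac{aQ_k}{2T}\ge\frac{(1-\theta)a}{2TC''}\|\Delta^k\| .$$

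Thus $\sum_k\|\Delta^k\|<\infty$, and $W^k$ converges. ∎

**Proof of Theorem 3.** All constants in this proof are independent of $\gamma$. By Taylor expansion, nondegeneracy makes $W^*$ a strict local minimizer of $E_0$. Choose a closed ball about $W^*$ on which it is the only minimizer. Let $\chi$ be a smooth function with values in $[0,1]$, supported in that ball and equal to 1 near $W^*$. For a large constant $A$, put $\tilde F=\chi F+(1-\chi)A$. Then $W^*$ is the unique global minimizer of the coercive function $\tilde E_0=\tilde F+\lambda\|\cdot\|_1$.

Let $L$ be a Lipschitz constant of $\nabla\tilde F$. Let $\tilde E$ be Equation 1 with $\tilde F$ in place of $F$, and put $E_*=\min\tilde E$.

Choose $t\in(0,1)$, $\delta>0$ and a smaller ball $\mathcal B$ about $W^*$ such that, throughout $\mathcal B$:

- $\tilde F=F$;
- $|\partial_iF|+\delta\le\lambda(3t-t^3)/2=\lambda f'(t\gamma)$ for $i\in I$;
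- $|w_i|\ge\delta$ for $i\notin I$;
- $\nabla^2F$ is at least $2\delta$ times the identity on the coordinates outside $I$.

Run CAM on $\tilde E$. Since $0\le\tilde E-\tilde E_0\le\lambda d\gamma$,

$$D\le\tilde E_0(W^0)-\tilde E_0(W^*)+\lambda d\gamma+\tau\|g^0\|^2 .$$

As $\gamma\to0$, $T$ is of order $\log(1/\gamma)$, $\tau$ is of order $1/\log(1/\gamma)$, and $g^0$ stays bounded. So $D$ is as small as desired for $W^0$ in a fixed small neighbourhood of $W^*$ and all small $\gamma$. By Equation 24, all $W^k$, all $Z^k$ and all minimizers of $\tilde E$ then lie in the interior of $\mathcal B$. In particular, the run coincides with the run on $E$.

Let $\mathcal P=\{W\in\mathcal B:|w_i|\le t\gamma\text{ for all }i\in I\}$. On $\mathcal B\setminus\mathcal P$, the gradient satisfies $\|\nabla E\|\ge\delta$, while $E-E_*$ is bounded uniformly in $\gamma$. On $\mathcal P$,

$$\lambda f''(w_i)\ge\frac{3\lambda(1-t^2)}{2\gamma}\qquad(i\in I).$$

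For small $\gamma$, a Schur complement therefore shows that $E$ is $\delta$-strongly convex on the convex set $\mathcal P$, which contains the minimizers of $\tilde E$. The two regions together give $\|\nabla E\|^2\ge2\sigma(E-E_*)$ on $\mathcal B$, with a fixed $\sigma\in(0,L]$.

The proof of Theorem 1(b) thus applies. With Equation 23 it gives

$$\|\nabla E(W^k)\|\le C\gamma^{-2}\exp\Big(-\frac{k-T}{C\log(1/\gamma)}\Big),\qquad k\ge T.$$

For $k$ as in Theorem 3, with a suitably enlarged constant, the right side is less than $\min\{\varepsilon,\delta\}$. Then $W^k\in\mathcal P$. For $\gamma<\delta$, the weights of magnitude below $\gamma$ are therefore exactly those indexed by $I$. ∎
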